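# FREQUENCY COUNTS AND MINIMAX HELLINGER ESTIMATION OF A MULTIVARIATE MULTIRESOLUTION DENSITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A multivariate multiresolution (MMR) density is a mixture of translated cubic box splines. It can be estimated quickly from cell frequencies, and we determine how close any such estimator can come to maximum likelihood. We consider $n$ observations from an MMR density of known level in fixed dimension $q$. Its $m$ coefficients are indexed by a cube of side at least ten, and $N=n/m\ge 2$. The criterion is worst-case squared Hellinger risk, and the cells do not depend on the data. Maximum likelihood on the ungrouped sample has risk of order $N^{-1}$. With the cells of the frequency data count algorithm, at the level of the density or one or two levels higher, the best possible order is $N^{-1/2}$. With any larger fixed number of extra levels it is $N^{-2/3}(\log N)^{q-1}$. For cells of arbitrary shape, order $m(\log N)^q$ cells are necessary and sufficient to recover the rate $N^{-1}$, even if each observation is classified with a different partition.

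**Keywords:** Multiresolution Analysis, Density Estimation, Cubic Box Spline, Grouped Data, Hellinger Distance, Minimax Lower Bound.

## 1. INTRODUCTION

Replacing a large sample by a table of frequencies is one of the oldest ways of making estimation cheap. García-Fernández and Palacios-González (2022) apply it to the multivariate multiresolution (MMR) densities, which are mixtures of translates of a dilated cubic box spline. Their frequency data count (FDC) algorithm takes as the weight of each spline the proportion of the sample in a small cube around its centre. It extends the univariate algorithm of Palacios-González and García-Fernández (2020). The cited authors report that it is much faster than maximum likelihood and of comparable quality in large samples.

At a fixed level of resolution the FDC estimator is biased, because it smooths the density once more. One may try to improve it by processing the counts differently, by counting on a finer grid, or by changing the cells. This paper finds the limits of all three improvements. We measure the error by the squared Hellinger distance, which determines how many observations are needed to tell the estimate from the true density. Our lower bounds also hold for the Kullback–Leibler loss, which is larger.

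Earlier work suggests that grouping should cost little. In regular parametric models it changes the asymptotic variance but not the rate (see for instance Lindley, 1950 and Kulldorff, 1961). For smooth densities and integrated squared error, the optimal rate survives when each observation is reduced to one of about as many symbols as there are coefficients (Barnes et al., 2020; Acharya et al., 2021).

The closest results are those of Bhatt et al. (2021) and Pensia et al. (2023). For two given distributions, a two-cell partition designed for that pair retains their squared Hellinger distance up to a logarithmic factor. Logarithmically many cells retain it up to a constant, and these bounds are tight. In estimation, however, the same cells must serve all pairs of densities in the model. We know of no previous determination of the resulting rates for spline mixtures.

Let $N$ be the number of observations per coefficient, and assume that the density belongs to the MMR model of section 2 and that the cells are chosen independently of the data. We obtain: (i) the minimax risk, up to constants, for the FDC cells at the level of the density and at every higher level; (ii) upper and lower bounds for the best partition into $B\ge m$ arbitrary cells, which show that a bounded number of cells per coefficient always loses a power of $N$; and (iii) the minimax risk, up to constants, when the partition may change from one observation to another. In (ii) and (iii) the rate of maximum likelihood is reached at order $(\log N)^q$ cells per coefficient. Maximizing the likelihood of the counts gives all the upper bounds.

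Section 2 fixes the notation and section 3 treats the ungrouped sample. Sections 4 and 5 contain the results for regular grids and for arbitrary cells. Section 6 gives a numerical example and section 7 the conclusions. The longer proofs are in the appendix.

## 2. MULTIRESOLUTION DENSITIES AND COUNTING SCHEMES

The cubic box spline is the probability density

$$\theta(x)=\begin{cases}(4-6x^2+3|x|^3)/6,&|x|\le1,\\ (2-|x|)^3/6,&1\le|x|\le2,\\ 0,&|x|\ge2.\end{cases}$$

Its integer translates add up to one, and the four that do not vanish on $(0,1)$ are linearly independent there. For $j\in\mathbb Z$ and $\mathbf k\in\mathbb Z^q$ put

$$\Theta(\mathbf x)=\prod_{i=1}^q\theta(x_i),\qquad \Lambda_{j,\mathbf k}(\mathbf x)=2^{qj}\Theta(2^j\mathbf x-\mathbf k),\qquad D^j_{\mathbf k}=\prod_{i=1}^q\Big(\frac{k_i-0.5}{2^j},\frac{k_i+0.5}{2^j}\Big].$$

The FDC algorithm at level $j$ counts the observations in the cells $D^j_{\mathbf k}$.

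### 2.1. DEFINITION

Let $M\ge10$ be an integer, $K=\{0,\dots,M-1\}^q$ and $m=M^q$. The MMR model of level $j$ is

$$\mathcal F=\Big\{\sum_{\mathbf k\in K}c_{\mathbf k}\Lambda_{j,\mathbf k}:\ c_{\mathbf k}\ge0,\ \sum_{\mathbf k}c_{\mathbf k}=1\Big\}.$$

The observations $\mathbf X_1,\dots,\mathbf X_n$ are independent with density $f\in\mathcal F$, and $N=n/m\ge2$. For an integer $r\ge0$, $\mathcal D_r$ is the partition $\{D^{j+r}_{\mathbf k}\}_{\mathbf k\in\mathbb Z^q}$.

These assumptions hold throughout. Our risks are invariant under a change of scale, so we take $j=0$ and write $\Lambda_{\mathbf k}=\Lambda_{0,\mathbf k}$. The letters $c$ and $C$ denote positive constants that depend only on $q$ and may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$, and we set $0/0=0$.

### 2.2. DEFINITION

Write $f[A]=\int_Af$. For non-negative integrable functions $f,g$ and a partition $\Pi$, let

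$$H^2(f,g)=\int(\sqrt f-\sqrt g)^2,\quad \Delta(f,g)=\int\frac{(f-g)^2}{f+g},\quad \Delta_\Pi(f,g)=\sum_{A\in\Pi}\frac{(f[A]-g[A])^2}{f[A]+g[A]}.$$

We have $H^2\le\Delta\le2H^2$ and $\Delta(f,g)\le\|f-g\|_1$.

### 2.3. DEFINITION

A *counting scheme* is a sequence $\Pi_1,\dots,\Pi_n$ of Borel partitions of $\mathbb R^q$. It may be drawn at random from a countable list, independently of the sample. The statistician sees the partitions and, for each $h$, the cell of $\Pi_h$ that contains $\mathbf X_h$. The risk of the scheme is

$$\inf_{\hat f}\ \sup_{f\in\mathcal F}\ E_f\,H^2(\hat f,f),\tag{1}$$

where $\hat f$ is any density computed from this information. It need not belong to $\mathcal F$. We use four versions of (1):

- $R(\Pi)$ is the risk when one non-random partition $\Pi$ is used for all observations.
- $R_{\rm fix}(B)$ is the infimum of $R(\Pi)$ over partitions with at most $B$ cells.
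- $R_{\rm var}(B)$ is the infimum of (1) over all schemes whose partitions have at most $B$ cells each.
- $R_0$ is the value of (1) when $\hat f$ may use the ungrouped sample. It is a lower bound for the other three.

## 3. ESTIMATION FROM THE UNGROUPED SAMPLE

The rate $m/n$ for mixtures of $m$ known densities is not new: Compton et al. (2026) obtain it from a local entropy bound. We use the following version for maximum likelihood, which applies to grouped and ungrouped data alike.

### 3.1. LEMMA

*Let $\mathcal P$ be the convex hull of $m$ probability densities on a measure space. Let $\hat f$ be a measurable maximum likelihood estimator over $\mathcal P$, based on $n$ independent observations from $f\in\mathcal P$. Then $E\,\Delta(\hat f,f)\le16m/(n+1)$.*

Proof. See appendix A.

### 3.2. PROPOSITION

*$R_0\asymp N^{-1}$, and maximum likelihood attains this order.*

Proof. The upper bound is Lemma 3.1. For the lower bound see C.2.

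## 4. ESTIMATION FROM THE COUNTS OF THE FDC ALGORITHM

### 4.1. THEOREM

*Let $\delta=2^{-r}$. With constants depending only on $q$:*

*(a) If $r\in\{0,1,2\}$, then $R(\mathcal D_r)\asymp N^{-1/2}$.*

*(b) If $r\ge3$, then*

$$R(\mathcal D_r)\asymp\frac1N+\frac{\delta^{4/3}}{N^{2/3}}\big(1+\delta^{4/3}\log N\big)^{q-1}.\tag{2}$$

Proof. See B.2 and B.3 for the upper bounds, and C.2 to C.4 for the lower bounds.

By part (a), a small risk $\varepsilon$ requires of order $m/\varepsilon^2$ observations from the FDC counts, however they are processed. Maximum likelihood needs of order $m/\varepsilon$. The first two refinements of the grid do not change the rate. The third improves it to $N^{-2/3}(\log N)^{q-1}$, and no fixed number of further refinements improves it again.

The loss occurs between modes. An MMR density can vanish on one knot interval and be positive on both sides. A perturbation on that interval is a cubic polynomial, so four interior cells are needed to identify it, and $r=3$ is the first level that provides them. The density can also vanish like $|x|^3$ at a single knot, which no fixed grid resolves. The logarithms in (2) arise where several such valleys cross.

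### 4.2. COROLLARY

*Let $q$ be fixed and $N\to\infty$, with $m$ and $r$ allowed to vary. Then $R(\mathcal D_r)=O(N^{-1})$ if and only if $N^{1/4}=O(2^r)$.*

Proof. Part (a) excludes $r\le2$. In (2), $\delta^{4/3}N^{-2/3}=O(N^{-1})$ is equivalent to $\delta=O(N^{-1/4})$, and in that case $\delta^{4/3}\log N$ is bounded. ∎

Such a grid has at least of order $mN^{q/4}$ cells on the support of the model. For $q\ge4$ this is at least of the order of the sample size.

## 5. ESTIMATION FROM COUNTS ON ARBITRARY CELLS

Far fewer cells suffice if they are refined geometrically towards the knots. The next theorem shows that no other design is essentially better. The cells need not be boxes, or even connected.

### 5.1. THEOREM

*There are $c,C>0$, depending only on $q$, such that for every integer $B\ge m$*

$$c\,N^{-1+c(m/B)^{1/q}}\ \le\ R_{\rm fix}(B)\ \le\ C\,N^{-1+C(m/B)^{1/q}}.$$

Proof. See B.4 and D.3.

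García-Fernández and Palacios-González (2022) suggest splitting a large sample among processors. If the processors use different partitions, the loss is reduced from a power of $N$ to a power of $\log N$.

### 5.2. THEOREM

*For every integer $B\ge m$, with constants depending only on $q$,*

$$R_{\rm var}(B)\asymp\frac1N\Big(1+\frac{m(\log N)^q}{B}\Big).$$

Proof. See B.5 and D.2.

### 5.3. COROLLARY

*Let $q$ be fixed, $N\to\infty$ and $B\ge m$. Each of the statements $R_{\rm fix}(B)=O(N^{-1})$ and $R_{\rm var}(B)=O(N^{-1})$ is equivalent to $m(\log N)^q=O(B)$.*

Proof. By Theorems 5.1 and 5.2, each holds exactly when $(m/B)^{1/q}\log N$ is bounded. ∎

Both lower bounds rest on Lemma D.1. The bottom of a valley has a width in each coordinate, which gives of order $(\log N)^q$ dyadic shapes. A cell, whatever its form, is informative only about shapes close to a single one.

## 6. A NUMERICAL ILLUSTRATION

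Let $q=1$ and

$$\psi(x)=\tfrac12\theta(x+2)+\tfrac12\theta(x-3),\qquad f_\varepsilon=(1-\varepsilon)\psi+\varepsilon\theta.\tag{3}$$

Up to a translation, both densities belong to $\mathcal F$. Take $n=10^7$ and $\varepsilon=2\times10^{-6}$.

The interval $[0,1]$ has probability $0$ under $\psi$ and $11\varepsilon/24$ under $f_\varepsilon$. Consider the test that rejects $\psi$ when some observation falls in it. Its two error probabilities add up to at most $e^{-11n\varepsilon/24}<0.0002$.

The FDC cells centred at $-2,\dots,2$ have probabilities $(1,76,230,76,1)/384$ under $\theta$ and $(230,76,1,1,76)/768$ under $\psi$. Hence the chi-squared divergence of the grouped $f_\varepsilon$ from the grouped $\psi$ is less than $306\varepsilon^2$. By Pinsker's inequality, the laws of the two frequency tables are at total variation distance at most $(153n\varepsilon^2)^{1/2}<0.08$. The error probabilities of every test based on these counts therefore add up to more than $0.92$.

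## 7. CONCLUSIONS

In worst-case Hellinger risk over the MMR model, no treatment of the FDC counts at the level of the density matches maximum likelihood. To recover its rate, a regular grid must be refined by $\frac14\log_2N-O(1)$ levels. An optimal partition needs of order $(\log N)^q$ cells per coefficient.

These statements concern a correctly specified model, a fixed dimension, and a loss that is sensitive to regions of low density. In $L^1$ distance the original counts already give error $O(N^{-1/2})$ (see B.2), the same order that Lemma 3.1 gives for the ungrouped sample. Cells or levels selected from the data, for instance by BIC, are not covered. We have not determined the best constant in the exponent of Theorem 5.1.

## APPENDIX

## A. PROOF OF LEMMA 3.1

We combine the basic inequality for convex models (van de Geer, 2000) with a leave-one-out argument of the kind used by Forster and Warmuth (2002) and Mourtada and Gaïffas (2022).

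Take $n+1$ observations. Let $g$ maximize their likelihood, and let $g_i$ be the estimator $\hat f$ computed without $X_i$. Almost surely $g(X_l)>0$ for all $l$, and $g_i(X_l)>0$ for $l\ne i$. Differentiating the log-likelihood along a segment gives

$$\sum_l\Big(\frac{h(X_l)}{g(X_l)}-1\Big)\le0\qquad\text{for all }h\in\mathcal P.\tag{4}$$

The same holds for $g_i$, with the sum over $l\neq i$.

Fix $i$, and put $y_l=g_i(X_l)/g(X_l)$ and $e_i=1-y_i\le1$. Adding (4) with $h=g_i$ to its analogue for $g_i$ with $h=g$ gives

$$\sum_{l\ne i}\frac{(y_l-1)^2}{y_l}\le e_i.$$

Hence $e_i\ge0$, every $y_l\le3$, and $\sum_l(y_l-1)^2\le3e_i+e_i^2\le4e_i$.

The vector $(y_l-1)_l$ lies in the subspace $\{(h(X_l)/g(X_l))_l:h\in\operatorname{span}\mathcal P\}$ of $\mathbb R^{n+1}$. This subspace has dimension at most $m$ and does not depend on $i$. If $P$ is the orthogonal projection onto it, the Cauchy–Schwarz inequality gives $e_i^2\le4e_iP_{ii}$. Therefore $\sum_ie_i\le4\operatorname{tr}P\le4m$.

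Let $\rho_h=2h/(h+f)$. By (4) with $h=f$ we have $\sum_l1/\rho_g(X_l)\le n+1$, and so $\sum_l\rho_g(X_l)\ge n+1$. Moreover,

$$\rho_{g_i}(X_i)\ge(1-e_i)\rho_g(X_i)\ge\rho_g(X_i)-2e_i.$$

Thus $\sum_i\rho_{g_i}(X_i)\ge n+1-8m$. Now $g_i$ is independent of $X_i$, and $\int\rho_hf=1-\Delta(h,f)/2$ for every density $h$. Taking expectations proves the lemma. ∎

## B. UPPER BOUNDS

Let $f,g\in\mathcal F$, $u=f-g$, $w=f+g$ and $D=\Delta_\Pi(f,g)$. We bound $\Delta(f,g)$ in terms of $D$. In B.2 to B.4 we then take for $g$ the maximum likelihood estimator based on the counts, for which Lemma 3.1 gives

$$E\,D\le16/N.\tag{5}$$

The support of the model consists of $(M+3)^q$ unit cubes. A *corner* is one of these cubes together with one of its vertices. At each corner we translate and reflect the coordinates so that the cube is $[0,1]^q$ and the vertex is the origin. The sets $[0,1/2]^q$ of the different corners tile the support. Null sets are ignored.

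On $[0,5/8]$ the functions $\theta(x+1)$, $\theta(x)$ and $\theta(x-1)$ are bounded away from zero, and $\theta(x-2)=x^3/6$. For $S\subset\{1,\dots,q\}$, let $w_S$ be the sum of the coefficients of $w$ whose local index $\mathbf k\in\{-1,0,1,2\}^q$ satisfies $\{i:k_i=2\}=S$. Then

$$w(\mathbf x)\asymp W(\mathbf x):=\max_S\ w_S\prod_{i\in S}x_i^3\qquad\text{on }[0,5/8]^q.$$

Put $\mu=\sum_Sw_S$. Each spline is active at $8^q$ corners, so the sum of $\mu$ over all corners is $2\cdot8^q$.

On the cube, $u$ is a polynomial $\sum_{\alpha\in\{0,1,2,3\}^q}u_\alpha\mathbf x^\alpha$. A *scale* is a vector $t\in\{2^{-1},2^{-2},\dots\}^q$. Define

$$|t|=t_1\cdots t_q,\qquad U(t)=\max_\alpha|u_\alpha|t^\alpha,\qquad J(t)=\frac{|t|\,U(t)^2}{W(t)}.$$

By equivalence of norms on polynomials, $U(t)\asymp\sup|u|$ over $\prod[0,t_i]$. Since $|u|\le w$, this gives $U(t)\le CW(t)$, and hence

$$J(t)\le C|t|\,U(t)\le C|t|\,\mu.\tag{6}$$

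Splitting $[0,1/2]^q$ into the boxes $\prod(t_i/2,t_i]$, on which $w\asymp W(t)$, we obtain

$$\Delta(f,g)\le C\sum_{\rm corners}\sum_tJ(t).\tag{7}$$

Call a scale $t$ *observed* at a corner if each $[t_i/8,5t_i/4]$ contains four consecutive intervals, of length at least $t_i/8$, such that each of the $4^q$ product boxes is a union of cells of $\Pi$.

### B.1. LEMMA

*The sum of $J(t)$ over all corners and observed scales is at most $CD$.*

Proof. A cubic with zero integral on four consecutive intervals has four zeros, so it vanishes. By taking tensor products, $u$ is determined by its integrals on the $4^q$ boxes. After rescaling by $t$, the admissible endpoints range over a compact set. Hence one of the boxes, say $Q$, satisfies $|u[Q]|\ge c|t|U(t)$. Also $w[Q]\le C|t|W(t)$. By the Cauchy–Schwarz inequality,

$$J(t)\le C\frac{u[Q]^2}{w[Q]}\le C\sum_{A\in\Pi,\,A\subset Q}\frac{u[A]^2}{w[A]}.$$

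A cell occurs on the right for at most $2^q$ corners, and for at most $4^q$ scales at each of them. ∎

### B.2. UPPER BOUND IN THEOREM 4.1(a)

Put $a_i=\int_{i-\delta/2}^{i+\delta/2}\theta$ for $i\in\mathbb Z$. Then $\sum_ia_i=\delta$. Since $\theta$ decreases with $|x|$,

$$a_0\ge\delta\int_{-1/2}^{1/2}\theta=\frac{115}{192}\,\delta.$$

Convolution with $(a_i)$ therefore multiplies the $\ell^1$ norm of any sequence by at least $2a_0-\delta\ge19/384$.

The integrals of $u$ on the cells centred at points of $\mathbb Z^q$ are obtained by applying this convolution, in each coordinate, to the spline coefficients of $u$. Hence

$$\Delta(f,g)\le\|u\|_1\le C\sum_{A\in\mathcal D_r}|u[A]|\le C\sqrt{2D}.$$

Now use (5). ∎

### B.3. UPPER BOUND IN THEOREM 4.1(b)

Let $\tau=4\delta\le1/2$. Every scale $t$ with all $t_i\ge\tau$ is observed, because the points $ht_i/4-\delta/2$, $h=1,\dots,5$, are cell boundaries. We assign to each scale $s$ the observed scale $t$ given by $t_i=\max(s_i,\tau)$.

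Fix a corner and such a $t$. Let $I=\{i:t_i=\tau\}$, let $S$ attain the maximum in $W(t)$, and call $\nu=\#(I\cap S)$ the *type* of $t$. The scales assigned to $t$ are $s_i=2^{-l_i}t_i$, where $l_i\ge0$ for $i\in I$ and $l_i=0$ otherwise. Put $l=\sum_{i\in I\cap S}l_i$ and $l'=\sum_{i\in I\setminus S}l_i$. Then

$$|s|=2^{-l-l'}|t|,\qquad U(s)\le U(t),\qquad W(s)\ge8^{-l}W(t).$$

The definition of $J$ and the first inequality in (6) give

$$J(s)\le C\,2^{-l'}\min\Big\{4^lJ(t),\ 2^{-l}\sqrt{J(t)\,|t|\,W(t)}\Big\}.\tag{8}$$

The sum of $2^{-l'}$ over $(l_i)_{i\in I\setminus S}$ is at most $2^q$. For type $0$ we have $l=0$, so by Lemma B.1 this type contributes at most $CD$ to (7).

For type $\nu\ge1$ we have $W(t)\le\tau^{3\nu}\mu$. At least $\nu$ coordinates of $t$ equal $\tau$, so the sum of $|t|$ over scales of this type at one corner is at most $C\tau^\nu$. The sum of $|t|W(t)$ over these scales and all corners is thus at most $C\delta^{4\nu}$.

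There are at most $(l+1)^{\nu-1}$ vectors $(l_i)_{i\in I\cap S}$ with sum $l$. Summing (8), and using Lemma B.1 and the Cauchy–Schwarz inequality, we get

$$\Delta(f,g)\le CD+C\sum_{\nu=1}^q\sum_{l\ge0}(l+1)^{\nu-1}\min\big\{4^lD,\ 2^{-l}\delta^{2\nu}\sqrt D\big\}.$$

The right side is concave and increasing in $D$. By (5), its expectation is at most a constant times its value at $D=1/N$. With $\xi=\delta^{2\nu/3}N^{1/6}\le N^{1/6}$, the inner sum then equals

$$\frac{\xi^2}{N}\sum_{l\ge0}(l+1)^{\nu-1}\min\big\{(2^l/\xi)^2,\ \xi/2^l\big\}\le C\,\frac{\xi^2}{N}(\log N)^{\nu-1},$$

because the minimum decays geometrically away from $l=\log_2\xi$. Therefore

$$R(\mathcal D_r)\le C\Big(N^{-1}+N^{-2/3}\sum_{\nu=1}^q\delta^{4\nu/3}(\log N)^{\nu-1}\Big).\tag{9}$$

The right side has the order stated in (2). ∎

### B.4. UPPER BOUND IN THEOREM 5.1

For integers $a,b\ge1$, let $T=\{2^{-1-ah}:h=0,\dots,b\}^q$. At every corner and for every $t\in T$, divide $\prod(t_i/2,t_i)$ into $4^q$ congruent boxes by cutting each side into four. These boxes and the complement of their union form a partition with at most $C_0mb^q$ cells, where $C_0$ depends only on $q$. Every $t\in T$ is observed.

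If a scale $s$ has all $s_i\ge2^{-1-ab}$, round each coordinate up to obtain $t\in T$. Then $s_i=2^{-l_i}t_i$ with $0\le l_i<a$, and $J(s)\le4^{l_1+\dots+l_q}J(t)$. By Lemma B.1, these scales contribute at most $C4^{qa}D$ to (7). The sum of $|s|$ over the remaining scales at a corner is at most $q2^{-ab}$. Using (6) for them, we obtain

$$\Delta(f,g)\le C\big(4^{qa}D+2^{-ab}\big).\tag{10}$$

With $a=\lceil b^{-1}\log_2N\rceil$, (5) and (10) give risk at most $CN^{-1+2q/b}$. If $B\ge C_0m$, take $b=\lfloor(B/(C_0m))^{1/q}\rfloor$. If $m\le B<C_0m$, the stated bound follows from $H^2\le2$ once $C$ is large enough. ∎

### B.5. UPPER BOUND IN THEOREM 5.2

Let $\Pi$ be the partition of B.4 with $a=1$ and $b=\lceil\log_2N\rceil$. Divide its cells into $G$ groups of at most $B-1$ cells, with $G\le1+Cm(\log N)^q/B$. Each group, completed by the complement of its union, is a partition with at most $B$ cells.

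For each observation, draw one of these $G$ partitions uniformly and independently. The resulting pairs (partition, cell) are independent observations from a mixture of $m$ known laws. The value of $\Delta$ between the laws induced by $f$ and $g$ is at least $D/G$. By Lemma 3.1, their maximum likelihood estimator satisfies $E\,D\le16G/N$. By (10), its risk is at most $CG/N$. ∎

## C. LOWER BOUNDS FOR REGULAR GRIDS

Let $Z=\{6,16,\dots,10\lfloor M/10\rfloor-4\}^q$ and $p=\#Z$, so that $20^{-q}m\le p\le m$. A *block* is a non-negative combination of the $\Lambda_{\mathbf k}$ with $\mathbf k\in\{-2,\dots,3\}^q$. Its translate by $z\in Z$ uses only indices in $K$ and vanishes outside $z+(-4,5)^q$. These sets are disjoint from each other and from $(-2,2)^q$.

For each $z\in Z$, let $g_z^0$ and $g_z^1$ be blocks with the same integral, at most $1/p$. For $\sigma\in\{0,1\}^Z$ define

$$f_\sigma(\mathbf x)=\gamma\,\Theta(\mathbf x)+\sum_{z\in Z}g_z^{\sigma_z}(\mathbf x-z)\in\mathcal F,$$

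where $\gamma\ge0$ makes the integral one and does not depend on $\sigma$. Let $\sigma^z$ be $\sigma$ with its coordinate $z$ changed, and put

$$d_z(\Pi)=\max_\sigma\Delta_\Pi(f_\sigma,f_{\sigma^z}).$$

We use the following form of the lemma of Assouad (1983).

### C.1. LEMMA

*Let $Y\subset Z$ be non-empty, with $H^2(g_z^0,g_z^1)\ge\beta$ for all $z\in Y$. If a counting scheme satisfies*

$$\frac1{\#Y}\sum_{z\in Y}\sum_{h=1}^nE\,d_z(\Pi_h)\le\frac14,$$

*then its risk is at least $\beta\,\#Y/8$. The same holds for the ungrouped sample, with $\Delta$ in place of $\Delta_\Pi$.*

Proof. Condition on the partitions. Total variation is at most the Hellinger distance, whose square is subadditive over independent observations. So the laws of the data under $\sigma$ and $\sigma^z$ are at total variation distance at most $v_z=(\sum_hd_z(\Pi_h))^{1/2}$.

Let $L_z(\sigma)$ be the integral of $(\hat f^{1/2}-f_\sigma^{1/2})^2$ over $z+(-4,5)^q$. For $z\in Y$ the triangle inequality gives $L_z(\sigma)+L_z(\sigma^z)\ge\beta/2$. Therefore

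$$E_\sigma L_z(\sigma)+E_{\sigma^z}L_z(\sigma^z)\ge\tfrac12\beta(1-v_z).$$

Sum over $z$, and average over $\sigma$ and the partitions. The average risk is at least $\frac14\beta\sum_{z\in Y}(1-Ev_z)$. By Jensen's inequality, the mean of $Ev_z$ over $Y$ is at most $1/2$. ∎

### C.1.1. COROLLARY

*Let $G_0,G_1$ be blocks of integral one. If $\Delta_{\mathcal D_r}(G_0,G_1)\le p/(4n)$, then $R(\mathcal D_r)\ge H^2(G_0,G_1)/8$. The same holds for $R_0$, with $\Delta$ in place of $\Delta_{\mathcal D_r}$.*

Proof. Take $Y=Z$, $g_z^0=G_0/p$ and $g_z^1=G_1/p$. The grid is invariant under integer translations. Dropping the other components of $f_\sigma$ from the denominators gives $d_z\le\Delta_{\mathcal D_r}(G_0,G_1)/p\le 1/(4n)$. The ungrouped case is identical. ∎

Note that $p/(4n)\asymp1/N$.

### C.2. THE BOUND $R_0\ge c/N$

Let $G_0=\Lambda_{(-2,0,\dots,0)}$ and $G_1=(1-\varepsilon)G_0+\varepsilon\Lambda_{(2,0,\dots,0)}$. Then $\varepsilon\le H^2\le\Delta\le2\varepsilon$. Apply C.1.1 with $\varepsilon=p/(8n)$. ∎

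### C.3. LOWER BOUND IN THEOREM 4.1(a)

We hide a set of probability zero in cells of positive probability. The same mechanism appears in the three-point example of Pensia et al. (2023, Proposition 2.7).

It suffices to construct the blocks for $q=1$, since multiplying both by $\theta(x_2)\cdots\theta(x_q)$ changes neither $H^2$ nor $\Delta_{\mathcal D_r}$. The density $\psi$ in (3) is positive exactly on $(-4,0)\cup(1,5)$.

Only $2^r-1\le3$ cells are contained in $[0,1]$. Hence there is a function $v=\sum_{k=-1}^2v_k\theta(\cdot-k)$, with $\sum|v_k|=1$, whose integral on each of them is zero. By linear independence, $v$ does not vanish identically on $[0,1]$. Separate the positive and negative coefficients to write $v=v^+-v^-$. For $\varepsilon\le1/2$ put

$$G_0=\big(1-\varepsilon v^+[\mathbb R]\big)\psi+\varepsilon v^+,\qquad G_1=\big(1-\varepsilon v^-[\mathbb R]\big)\psi+\varepsilon v^-.$$

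The difference $G_0-G_1=\varepsilon(v-v[\mathbb R]\psi)$ has zero integral on every cell $A$ with $\psi[A]=0$. There are finitely many other cells, and $G_0+G_1\ge\psi$. Thus $\Delta_{\mathcal D_r}(G_0,G_1)\le C\varepsilon^2$. On the other hand,

$$H^2(G_0,G_1)\ge\varepsilon\int_0^1\big(\sqrt{v^+}-\sqrt{v^-}\big)^2\ge c\,\varepsilon.$$

Apply C.1.1 with $\varepsilon=cN^{-1/2}$ and $c$ small. ∎

### C.4. LOWER BOUND IN THEOREM 4.1(b)

Let $\phi(x)=\frac12\theta(x+2)+\frac12\theta(x-2)$. On $[-2,2]$ it equals $(|x|^3-4(|x|-1)_+^3)/12$, so

$$\phi(x)=|x|^3/12\quad(|x|\le1),\qquad\phi(x)\ge|x|^3/24\quad(|x|\le2).\tag{11}$$

For $1\le\nu\le q$ and $0<\varepsilon<1$, put

$$G_0(\mathbf x)=\prod_{i\le\nu}\phi(x_i)\prod_{i>\nu}\theta(x_i),\qquad G_1=(1-\varepsilon)G_0+\varepsilon\Theta.$$

Consider $\sum_I\theta[I]^2/\phi[I]$ over the one-dimensional cells. By (11), the central cell contributes at most $384\delta^{-2}$. By the Cauchy–Schwarz inequality, the others contribute at most $\int_{\delta/2<|x|<2}\theta^2/\phi\le96\delta^{-2}$. Hence

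$$\Delta_{\mathcal D_r}(G_0,G_1)\le\varepsilon^2\sum_A\frac{(\Theta[A]-G_0[A])^2}{G_0[A]}\le\varepsilon^2\sum_A\frac{\Theta[A]^2}{G_0[A]}\le C\varepsilon^2\delta^{-2\nu}.$$

On the set $\{\mathbf x\in[0,1]^q:x_1\cdots x_\nu\le\varepsilon^{1/3}\}$ we have $\theta(x_i)\ge1/6$. There $G_0\le\varepsilon\Theta/2\le G_1/2$ and $G_1\ge6^{-q}\varepsilon$. With $y=\varepsilon^{1/3}$, the volume of this set is $y\sum_{h=0}^{\nu-1}(\log(1/y))^h/h!$. Therefore

$$H^2(G_0,G_1)\ge c\,\varepsilon^{4/3}\big(\log(1/\varepsilon)\big)^{\nu-1}.$$

Take $\varepsilon=c\,\delta^\nu N^{-1/2}$ with $c$ small. By C.1.1,

$$R(\mathcal D_r)\ge c\,\delta^{4\nu/3}N^{-2/3}(\log N)^{\nu-1}.$$

Together with C.2, this matches every term of (9). ∎

## D. LOWER BOUNDS FOR ARBITRARY CELLS

Let $L=\lfloor(\log_2N)/(9q)\rfloor$. If $L=0$, then $N$ is bounded and both lower bounds follow from C.2. Assume $L\ge1$, and let $\mathcal L=\{L+1,\dots,2L\}^q$. For $l\in\mathcal L$ put $t_i=2^{-l_i}$, $|t|=t_1\cdots t_q$ and

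$$\Phi(\mathbf x)=\prod_i\phi(x_i),\qquad w_l(\mathbf x)=\prod_i\big(\phi(x_i)+t_i^3\theta(x_i)\big),\qquad u_l=|t|^3(\Theta-\Phi).$$

For a number $\lambda$ with

$$0<\lambda\le2^{q(L-1)}/n,\tag{12}$$

we use the pair

$$g^0=\alpha w_l,\qquad g^1=\alpha(w_l+u_l),\qquad\alpha=\lambda|t|^{-4}.\tag{13}$$

The expansion of $w_l$ contains $\Phi$ with coefficient one. So both functions are blocks, $w_l\ge\Phi$, and $g^1\ge g^0/2$. By (12),

$$\alpha\le2^{-q}2^{9qL}/n\le2^{-q}/p.$$

Their common integral is therefore at most $2^q\alpha\le1/p$.

On $\prod[0,t_i]$ we have $w_l\le|t|^3$ and $(6^{-q}-12^{-q})|t|^3\le u_l\le|t|^3$. Hence

$$H^2(g^0,g^1)\ge c\,\alpha|t|^4=c\lambda.\tag{14}$$

If the pair (13) is placed at $z$, then for every Borel set $A$

$$\big(f_\sigma[A]-f_{\sigma^z}[A]\big)^2\le\alpha\lambda|t|^2\big(\Theta[A-z]^2+\Phi[A-z]^2\big).\tag{15}$$

### D.1. LEMMA

*For a finite family $\mathcal E=(E_z)$ of Borel sets, define*

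$$\eta_l(\mathcal E)=|t|^2\,\frac{\sum_z\Theta[E_z]^2}{\sum_zw_l[E_z]}.$$

*There is a point $l^*\in\mathcal L$, the centre of $\mathcal E$, such that $\eta_l(\mathcal E)\le C\,2^{-\|l-l^*\|_1/2}$ for all $l\in\mathcal L$.*

Proof. Take $l,l'\in\mathcal L$, with associated vectors $t,t'$, and let $v=\sqrt{w_lw_{l'}}$. The Cauchy–Schwarz inequality gives

$$\Big(\sum_zv[E_z]\Big)^2\le\sum_zw_l[E_z]\sum_zw_{l'}[E_z],\qquad\Theta[E_z]^2\le v[E_z]\int\frac{\Theta^2}{v}.$$

Hence $\sqrt{\eta_l\eta_{l'}}\le|t||t'|\int\Theta^2/v$. This bound does not depend on $\mathcal E$, and it is a product over the coordinates.

By (11), $\phi(x)+t_i^3\theta(x)\ge\theta(x)(|x|^3+t_i^3)/24$ on $[-2,2]$. If $t_i'\le t_i$, the $i$-th factor is therefore at most

$$24\,t_it_i'\,t_i^{-3/2}\int_{\mathbb R}\frac{dx}{(|x|^3+t_i'^3)^{1/2}}=C\,(t_i'/t_i)^{1/2}.$$

The case $t_i\le t_i'$ is symmetric. Thus $\sqrt{\eta_l\eta_{l'}}\le C2^{-\|l-l'\|_1/2}$. Let $l^*$ maximize $\eta_l$ over $\mathcal L$. Then $\eta_l\le\sqrt{\eta_l\eta_{l^*}}$, which proves the lemma. ∎

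### D.2. LOWER BOUND IN THEOREM 5.2

Place the pair (13), with the same $l$, at every $z\in Z$. Since $g^1\ge g^0/2$,

$$f_\sigma[A]+f_{\sigma^z}[A]\ge\alpha\sum_{y\in Z}w_l[A-y]\ge\alpha\,\Phi[A-z].$$

By (15), every partition $\Pi$ satisfies

$$\sum_{z\in Z}d_z(\Pi)\le\lambda\Big(p|t|^2+\sum_{A\in\Pi}\eta_l\big((A-z)_{z\in Z}\big)\Big).$$

Suppose $\Pi$ has at most $B$ cells. Lemma D.1 gives $\sum_{l\in\mathcal L}\eta_l\le C$ for each cell. Also $p|t|^2\le B4^{-qL}\le B/L^q$. The average of the right side over $l\in\mathcal L$ is thus at most $C\lambda B/L^q$.

Given a scheme, sum over its partitions and take expectations. For some non-random $l$,

$$\frac1p\sum_{z\in Z}\sum_{h=1}^nE\,d_z(\Pi_h)\le\frac{Cn\lambda B}{pL^q}.$$

Choose $\lambda=c\,pL^q/(nB)$, with $c$ small enough for (12) to hold and for the last bound to be at most $1/4$. By Lemma C.1 and (14), the risk is at least

$$c\,p\lambda\ge\frac cN\cdot\frac{m(\log N)^q}{B}.$$

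Together with C.2, this proves the bound. ∎

### D.3. LOWER BOUND IN THEOREM 5.1

Fix a partition $\Pi$ with at most $B$ cells. We now choose a different $l$ at each site $z$. A cell may meet many sites, so we first use some of the sites to limit the number of cells that are informative about the others.

*Step 1. Choice of the sites.* For each cell $A$, order $Z$ by decreasing $\Theta[A-z]$, breaking ties arbitrarily. Declare each site *filled* with probability $1/2$, independently. Say that $A$ is *open to* $z$ if neither $z$ nor any site before it in this order is filled. The expected number of open pairs $(A,z)$ is at most $B\sum_{h\ge1}2^{-h}=B$.

Let $b=4B/p$, and let $Y$ be the set of unfilled sites with at most $b$ open cells. Then $E\,\#Y\ge p/2-B/b=p/4$. Fix an outcome with $\#Y\ge p/4$.

At filled sites put $g_z^0=g_z^1=\Theta/p$. At each $z\in Y$ put the pair (13), with a common $\lambda$ and a vector $l=l(z)$ to be chosen. At the remaining sites put zero.

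*Step 2. A bound for $d_z$.* Let $z\in Y$. Every cell satisfies

$$f_\sigma[A]+f_{\sigma^z}[A]\ge\alpha w_l[A-z]\ge\alpha\Phi[A-z].$$

So the terms with $\Phi$ in (15) contribute at most $\lambda|t|^2$ to $d_z(\Pi)$.

If $A$ is not open to $z$, some filled site $y$ precedes $z$, and

$$f_\sigma[A]\ge\Theta[A-y]/p\ge\Theta[A-z]/p.$$

The terms with $\Theta$ from all such cells therefore contribute at most $p\alpha\lambda|t|^2\le\lambda|t|^2$. Consequently, whatever vectors are chosen at the other sites,

$$d_z(\Pi)\le\lambda\Big(2|t|^2+\sum_{A\text{ open to }z}\eta_l(A-z)\Big),\tag{16}$$

where $A-z$ is regarded as a family with one member.

*Step 3. Choice of $l(z)$.* Let

$$\kappa=\Big\lfloor\frac{L}{2(2b)^{1/q}}\Big\rfloor,$$

and suppose first that $\kappa\ge1$. Then $2b\le L^q$ and $\kappa\le L$. The sets $A-z$ in (16) have at most $b$ centres. At most $b(2\kappa)^q\le L^q/2$ points of $\mathcal L$ lie at $\ell^1$ distance less than $\kappa$ from one of them. By Lemma D.1, the average of the sum in (16) over the other points of $\mathcal L$ is at most

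$$\frac{2b}{L^q}\;C\sum_{\mathbf v\in\mathbb Z^q,\ \|\mathbf v\|_1\ge\kappa}2^{-\|\mathbf v\|_1/2}\le C\,2^{-\kappa/4}.$$

Also $|t|^2\le4^{-qL}\le2^{-\kappa/4}$. We can therefore choose $l(z)$ so that $d_z(\Pi)\le C\lambda2^{-\kappa/4}$.

*Step 4. Conclusion.* Take $\lambda=c\,2^{\kappa/4}/n$, with $c$ small enough that (12) holds and $n\,d_z(\Pi)\le1/4$ for all $z\in Y$. Lemma C.1 and (14) give

$$R(\Pi)\ge c\,p\lambda\ge c\,2^{\kappa/4}/N.$$

By C.2, the final bound also holds when $\kappa=0$. Since $4\le b\le4\cdot20^qB/m$, we have

$$\kappa\ge c\,(m/B)^{1/q}\log_2N-2.$$

Hence $R(\Pi)\ge c\,N^{-1+c(m/B)^{1/q}}$ for every partition with at most $B$ cells. ∎
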